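# Zero-Order One-Point Gradient Tracking with Discontinuous Local Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that minimize the average of their local objectives from one noisy function value per agent and iteration. The one-point estimate never differentiates a local objective, so we ask whether the gradient-tracking method built on it (1P-DSGT) needs these objectives to be regular at all. It does not, provided the perturbation has a smooth density. Let the local objectives be arbitrary locally bounded measurable functions with a strongly convex average. If the average is smooth, 1P-DSGT attains the minimax rate $O(d/\sqrt{nk})$. If it is nonsmooth, the rate is $O((d^2/(nk))^{1/3})$. In both cases the graph is absent from the leading term. We then prove that tracking is the reason. On every network short of exact averaging, removing it raises the regret over the nonsmooth class from $O(K^{2/3})$ to $\Theta(K^{5/7})$, even with the best power-law step sizes. Over the smooth class on a ring, removing it raises the regret from $O(\sqrt{K/n})$ to $\Theta(n\sqrt K)$.

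**Keywords:** gradient-free optimization, gradient tracking, discontinuous objectives, network independence, lower bounds

## 1. Introduction

Gradient-free methods are used when a cost can be measured but not differentiated. One-point methods are the most economical of them: they perturb the current point at random and multiply the single observed value by the perturbation. The mean of this product is a scaled gradient of a smoothed cost (Flaxman et al., 2005), and smoothing makes sense even for a discontinuous cost (Ermoliev et al., 1995).

In a multi-agent system, the total cost is often much more regular than its parts. Suppose that a decision $x$ determines which station serves each user, and that every station measures the cost of its own users. The total can be smooth in $x$ while each station's cost jumps at every handover. Payments between agents, and masks that sum to zero, have the same effect. However, the agents never hold exactly the same iterate, so irregularities that cancel in the objective need not cancel in the algorithm.

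### 1.1 Problem Description

Agents $1,\dots,n$ communicate over a graph and wish to solve
$$\min_{x\in\mathbb R^d}\mathcal F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\mathbb E_Sf_i(x,S).\tag{1}$$
At each iteration, agent $i$ observes one value $\tilde f_i(x)=f_i(x,S)+\zeta_i$ and communicates with its neighbors.

Mhanna and Assaad (2022) introduced 1P-DSGT for this problem and gave the rate $O(1/\sqrt k)$. They later obtained the same rate for the method without the tracking variable, 1P-DSG (Mhanna and Assaad, 2024). Both analyses use smooth local objectives. We ask:

*Does 1P-DSGT need any regularity of the local objectives, and if it does not, is tracking responsible?*

### 1.2 Function Classes

We use three classes of functions on $\mathbb R^d$.

- $\mathcal C_{mes}$ consists of the locally bounded Borel functions.
- $\mathcal C_{sc}(\lambda)$ consists of the $f$ for which $f-\frac\lambda2\|\cdot\|^2$ is convex, where $\lambda>0$.
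- $\mathcal C(G,L)$ consists of the $f$ such that
$$f(x+u)+f(x-u)-2f(x)\le 2G\|u\|+L\|u\|^2\qquad\forall x,u.\tag{2}$$

The last class contains every sum of a $G$-Lipschitz function and an $L$-smooth function. We call $G=0$ the smooth case and $G>0$ the nonsmooth case.

### 1.3 Related Work

For one agent and a strongly convex objective, one-point gradient descent has error of order $d/\sqrt K$ in the smooth case and $(d^2/K)^{1/3}$ in the Lipschitz case, up to logarithms (Agarwal et al., 2010). The first rate is optimal (Shamir, 2013). The exponent in the second can be improved by methods of a different type (Bubeck et al., 2021).

In a network, Mhanna and Assaad (2022) assume Lipschitz local functions with bounded Hessians, a common stationary point, and bounded iterates. Their nonconvex extension (2023) keeps the local regularity. Akhavan et al. (2021) obtain error $d/((1-\rho_w)\sqrt K)$ for smooth local objectives, where $1-\rho_w$ is the spectral gap. Their noise may be adversarial, which is more general than ours. Work on nonsmooth problems assumes Lipschitz local objectives (Lin et al., 2023; Lobanov et al., 2023).

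Global and local regularity have been compared for first-order methods. Scaman et al. (2018) use only a global Lipschitz constant, with convex local objectives and exact aggregation. Ye et al. (2023) reduce the dependence on local smoothness to a logarithm by repeated gossip. One could similarly simulate a centralized method for (1) by holding the iterates fixed while the network averages. Our question concerns the single-loop recursion, in which the agents move after every query.

With smooth, strongly convex local objectives, distributed stochastic gradient descent is asymptotically network independent with or without tracking (Pu et al., 2020; Pu and Nedić, 2021). Tracking then affects only lower-order terms, by removing a bias proportional to the step size (Yuan et al., 2016; Versini et al., 2026). The term $\Xi_k$ below is the analogue of that bias. In our setting it is large enough to change the rate.

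| Reference | Local objectives | Average | Tracking | Leading error |
|---|---|---|---|---|
| Akhavan et al. (2021) | smooth | smooth | no | $O(d/((1-\rho_w)\sqrt K))$ |
| Mhanna and Assaad (2022) | smooth, Lipschitz | smooth | yes | $O(1/\sqrt K)$ |
| Theorem 5 | $\mathcal C_{mes}$ | smooth | yes | $O(d/\sqrt{nK})$ |
| Theorems 5, 6 (ring, $d=1$) | $\mathcal C_{mes}$ | smooth | no | $\Theta(n/\sqrt K)$ |
| Theorem 5 | $\mathcal C_{mes}$ | nonsmooth | yes | $O((d^2/(nK))^{1/3})$ |
| Theorems 5, 6 ($d=1$) | $\mathcal C_{mes}$ | nonsmooth | no | $\Theta(K^{-2/7})$ |

*Table 1: Error in a strongly convex $\mathcal F$ after averaging over time, as $K\to\infty$ on a fixed network.*

### 1.4 Contributions

We prove that 1P-DSGT attains the centralized one-point rates for $nk$ queries without continuity or convexity of any local objective. We also prove matching upper and lower bounds showing that 1P-DSG does not. To our knowledge, these are the first rates for either method with discontinuous local objectives, and the first separation of their exponents.

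We depart from the setting of Mhanna and Assaad (2022) in three ways. The perturbation has a smooth radial density, and Example 1 shows that their Bernoulli perturbation fails here. The observations are independent and have fourth moments. Finally, a safeguard outside a known ball replaces the hypothesis of bounded iterates.

### 1.5 Notation

Bold symbols stack the agents' vectors as rows, and a bar denotes the average over agents. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The Jacobian of $m$ is $\partial m$. The history $\mathcal H_k$ contains all randomness drawn before iteration $k$. With $W$ the mixing matrix and $x^*$ the minimizer of $\mathcal F$, put
$$J=\tfrac1n\mathbf 1\mathbf 1^T,\qquad B=W-J,\qquad\boldsymbol\delta_k=(I-J)\mathbf x_k,$$
$$D_k=\mathbb E\|\bar x_k-x^*\|^2,\qquad\Delta_k=\mathbb E\mathcal F(\bar x_k)-\mathcal F(x^*),\qquad\mathcal R_K=\sum_{k=1}^K\Delta_k.$$

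Positive constants $C,c$ may change from line to line. They may depend on the dimension, the network, the algorithm and the parameters $\lambda,G,L,M,R$ below. They never depend on time or on the instance, and neither does the meaning of "large $k$". Constants written $c_p$ depend only on the perturbation density $p$.

### 1.6 Basic Assumptions

**Assumption 1** (on the graph). $W$ is symmetric and doubly stochastic, and $\rho_w=\|B\|_{\rm op}<1$. Its eigenvalues are $1=\mu_1>\mu_2\ge\dots\ge\mu_n$.

**Assumption 2** (on the global objective). $\mathcal F\in\mathcal C_{sc}(\lambda)\cap\mathcal C(G,L)$ and $\|x^*\|\le R/2$. The initial points satisfy $\|x_{i,1}\|\le R$.

**Assumption 3** (on the local functions and the noise). The $f_i$ are Borel. The pairs $(S_{i,k},\zeta_{i,k})$ are independent over agents and iterations, their laws do not depend on $k$, and $\mathbb E\zeta_{i,k}=0$. For $\|x\|\le3R$ we have $\mathbb E\tilde f_i(x)^4\le M_i^4$, where $\frac1n\sum_iM_i^2\le M^2$.

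An *instance* is a problem satisfying Assumptions 2 and 3.

## 2. The Gradient-Tracking Method without Local Regularity

**Assumption 4** (on the step sizes). For $k\ge1$, $\alpha_k=\alpha_0k^{-\upsilon_1}$ and $\gamma_k=\min\{R,\gamma_0k^{-\upsilon_2}\}$, where $\alpha_0,\gamma_0>0$, $\frac12<\upsilon_1<1$ and $0<\upsilon_2\le1-\upsilon_1$.

This is the range of exponents in Mhanna and Assaad (2022).

**Assumption 5** (on the random perturbation). The $\Phi_{i,k}$ are i.i.d. and independent of the noise. Their density $p\in C^2(\mathbb R^d)$ is radial and supported in the unit ball. We write $\mathbb E\Phi\Phi^T=\kappa I$ and $\eta_k=\kappa\alpha_k\gamma_k$.

For example, $p(\phi)\propto(1-\|\phi\|^2)_+^3$ gives $\kappa=1/(d+8)$. Assumptions 1–5 are in force throughout.

An unguarded one-point method can diverge even on $x^2$ (Lauand and Meyn, 2026, Proposition 1). We therefore fix a $C^2$ cutoff $\theta:\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|\le R$, vanishes for $\|x\|\ge2R$, and satisfies $\|\nabla\theta\|\le2/R$. With $\Lambda=2L+8G/R$, the estimate is
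$$g_{i,k}=\theta(x_{i,k})\,\Phi_{i,k}\tilde f_i(x_{i,k}+\gamma_k\Phi_{i,k})+(1-\theta(x_{i,k}))\,\kappa\gamma_k\Lambda x_{i,k}.\tag{3}$$
It is the usual one-point estimate whenever $\|x_{i,k}\|\le R$.

### 2.1 The 1P-DSGT and 1P-DSG Algorithms

Starting from $\mathbf y_1=\mathbf g_1$, 1P-DSGT iterates
$$\mathbf x_{k+1}=W(\mathbf x_k-\alpha_k\mathbf y_k),\qquad\mathbf y_{k+1}=W\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k.\tag{4}$$
The untracked method 1P-DSG is
$$\mathbf x_{k+1}=W(\mathbf x_k-\alpha_k\mathbf g_k).\tag{5}$$
Both satisfy $\bar x_{k+1}=\bar x_k-\alpha_k\bar g_k$.

**Example 1** (Bernoulli perturbations fail). Let $d=R=1$, $n=2$ and $\mu_2\in(0,1)$, with $\Phi=\pm1$ and no noise. Start the agents at $\frac12\pm s$, where $0<s<\frac12$. If every query returns zero, the iterates are $\frac12\pm\mu_2^{k-1}s$, and agent $i$ queries only a countable set $E_i$. These two sets are disjoint for all but countably many $s$. Set $(F_1,F_2)=(0,x^2)$ on $E_1$, $(x^2,0)$ on $E_2$, and $(x^2/2,x^2/2)$ elsewhere. Then $\mathcal F=x^2/2$, every query does return zero, and both algorithms converge to $\frac12$.

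### 2.2 Convergence Results

Let $m_{i,k}(x)$ be the mean of (3) when $x_{i,k}=x$. Define
$$T=0\ \text{ for 1P-DSGT},\qquad T=B(I-B)^{-1}\ \text{ for 1P-DSG},\qquad\tau=\|T\|_{\rm op},$$
$$V_k(x)=\frac1{\kappa\gamma_kn}\sum_im_{i,k}(x),\qquad\Xi_k(x)=\frac1n\sum_{i,l}T_{il}\,\partial m_{i,k}(x)\,m_{l,k}(x).\tag{6}$$
The field $V_k$ depends only on $\mathcal F$. The next lemma shows that, on average, $\bar x_k$ moves by $-\eta_kV_k+\alpha_k^2\Xi_k$. It is the basis of both the upper and the lower bounds.

**Lemma 1.** For either algorithm and every $\ell$-Lipschitz map $\psi:\mathbb R^d\to\mathbb R^d$,
$$\Big|\mathbb E\big\langle\psi(\bar x_k),\ \bar g_k-\kappa\gamma_kV_k(\bar x_k)+\alpha_k\Xi_k(\bar x_k)\big\rangle\Big|\le C\frac{\alpha_k^2}{\gamma_k^2}\big(\|\psi(\bar x_k)\|_2+\ell\gamma_k\big),\tag{7}$$
where $C$ does not depend on $\psi$.

*Proof:* See Appendix B.

The agents disagree by about $\alpha_k$. This changes $m_{i,k}$ by up to $\alpha_k/\gamma_k$, against a signal of size $\gamma_k$. Bounding the disagreement in norm therefore gives a gradient error $\alpha_k/\gamma_k^2$, which does not even vanish for $(\upsilon_1,\upsilon_2)=(\frac23,\frac13)$. Lemma 1 shows that tracking cancels this error in the mean and leaves $\alpha_k^2/\gamma_k^3$.

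Our upper bounds use the gain condition
$$\upsilon_1+\upsilon_2<1\qquad\text{or}\qquad\lambda\kappa\alpha_0\gamma_0\ge2.\tag{8}$$

**Theorem 2.** Run 1P-DSGT under (8). If $2\upsilon_1>3\upsilon_2$, then $D_k\to0$ uniformly over instances. If $\upsilon_1=1-\upsilon_2$ and $\upsilon_2\le\frac13$, then $x_{i,k}\to x^*$ almost surely for every $i$.

*Proof:* See Appendix C.2.

If the moment bound of Assumption 3 holds on every ball, the second conclusion also holds for the unguarded estimate, on the event that its iterates are bounded. Indeed, each such run coincides with the guarded run for some integer $R\ge\gamma_0$.

### 2.3 Convergence Rate

#### 2.3.1 General Exponents

**Theorem 3.** Under (8), either algorithm satisfies $D_k\le\varepsilon_k/\lambda+Ck^{-3}$, where
$$\varepsilon_k=2G\gamma_k+L\gamma_k^2+\frac{2M^2}{\kappa n}\frac{\alpha_k}{\gamma_k}+\frac{c_p\tau^2M^4}{\lambda}\frac{\alpha_k^2}{\gamma_k^4}+C\frac{\alpha_k^4}{\gamma_k^6}.\tag{9}$$
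For 1P-DSGT the fourth term is zero.

*Proof:* See Appendix C.1.

#### 2.3.2 Two Special Cases

Now choose
$$\upsilon_1=1-\upsilon_2,\qquad\alpha_0=\frac2{\lambda\kappa\gamma_0}.\tag{10}$$

**Theorem 4.** Run 1P-DSGT with (10).

(a) If $G=0$, take $\upsilon_2=\frac14$ and $\gamma_0^4=4M^2/(L\lambda\kappa^2n)$. Then
$$D_k\le\frac{4M}{\lambda\kappa}\sqrt{\frac L{\lambda nk}}+Ck^{-3/2}.$$

(b) If $G>0$, take $\upsilon_2=\frac13$ and $\gamma_0^3=4M^2/(G\lambda\kappa^2n)$. Then
$$D_k\le\frac5\lambda\Big(\frac{G^2M^2}{\lambda\kappa^2nk}\Big)^{1/3}+Ck^{-2/3}.$$

In both cases, $\mathbb E\|x_{i,k}-x^*\|^2\le2D_k+C\alpha_k^2$ for every agent.

*Proof:* See Appendix C.3.

With $\kappa=1/(d+8)$, the leading term in (a) is of order $d/\sqrt{nk}$, which is optimal. Shamir (2013, Section 4) shows that every method using $N$ noisy queries has expected error at least $0.004\min\{1,d/\sqrt N\}$ on some $0.5$-strongly convex, $3.5$-smooth function minimized in the unit ball. Give that function to every agent, take $N=nk$, and use $\Delta_k\le LD_k$.

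### 2.4 Regret Bound

**Theorem 5.** Under (8), either algorithm satisfies $\mathcal R_K\le\frac12\sum_{k\le K}\varepsilon_k+C$. In the two cases of Theorem 4, 1P-DSGT satisfies, respectively,
$$\mathcal R_K\le\frac{4M}\kappa\sqrt{\frac{LK}{\lambda n}}+C,\qquad\mathcal R_K\le4\Big(\frac{G^2M^2K^2}{\lambda\kappa^2n}\Big)^{1/3}+CK^{1/3}.$$

For 1P-DSG with (10), the choice $\upsilon_2=\frac27$ gives $\mathcal R_K\le CK^{5/7}$. If $G=0$, the choice $\upsilon_2=\frac14$, $\gamma_0^4=\tau+1/n$ gives $\mathcal R_K\le C'\sqrt{(\tau+1/n)K}+C$, with $C'$ independent of $n$ and $W$.

*Proof:* See Appendix D.

## 3. Comparison with the Method without Tracking

The weaker bounds for 1P-DSG are a property of the algorithm, and they appear already in one dimension.

**Theorem 6.** Let $d=\lambda=R=1$, $L=2$, $M=11$ and $G\in\{0,2\}$. Let $W\ne J$, and run 1P-DSG with any step sizes and density allowed by Assumptions 4 and 5.

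(a) If $G=2$, some instance has $\limsup_K\mathcal R_K/K^{5/7}>0$.

(b) If $G=0$, $\mu_3>0$ and $\kappa\alpha_0\gamma_0\ge\frac12$, some instance has
$$\limsup_{K\to\infty}\frac{\mathcal R_K}{\sqrt K}\ge c_p\sqrt{\frac{\mu_3}{1-\mu_3}}.$$

(c) If $\upsilon_1\le2\upsilon_2$, then for every large $K$ some instance has $\mathcal R_K\ge cK$. Moreover, one fixed instance has $\mathcal R_K\ge cK/\log^2K$ for infinitely many $K$.

*Proof:* See Appendix E.

Part (c) covers the classical exponents $(\frac23,\frac13)$. With the same queries and step sizes, the worst-case regret is then $O(K^{2/3})$ with tracking and linear without it. Part (a) shows that retuning cannot close the gap.

The gain condition in (b) is the one Mhanna and Assaad (2022, Theorem 7) impose for the rate $1/\sqrt k$. On a ring of $n\ge4$ agents with weights $\frac13$, we have $\mu_2=\mu_3$ and $\tau=\mu_3/(1-\mu_3)\asymp n^2$. The best worst-case regret of 1P-DSG under this condition is thus of order $n\sqrt K$, while 1P-DSGT achieves $O(\sqrt{K/n})$.

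## 4. Conclusion

With a smooth perturbation density, 1P-DSGT needs regularity only of the average objective. The tracking variable provides this property, and removing it costs an exponent in the nonsmooth case and the whole linear speedup in the smooth case. We have not quantified how the lower-order constants depend on the network, nor shown that the condition $2\upsilon_1>3\upsilon_2$ in Theorem 2 is necessary.

## Appendix A. Estimated Gradient

Let $h_{i,k}=m_{i,k}-\kappa\gamma_kV_k$. Let $\sigma_{i,k}(x)$ be the total variance of (3) when $x_{i,k}=x$.

**Lemma 7.** For all $x$ and all $j\le k$:

(i) $\|h_{i,k}(x)\|\le C$, $\ \|\partial m_{i,k}(x)\|\le C/\gamma_k$, $\ \|\partial^2m_{i,k}(x)\|\le C/\gamma_k^2$, and $\|h_{i,k}(x)-h_{i,j}(x)\|\le C(k-j)/j$.

(ii) $\sigma_{i,k}\le M_i^2$, and $\sigma_{i,k}$ is $C/\gamma_k$-Lipschitz.

(iii) $\|\Xi_k(x)\|\le c_p\tau M^2/\gamma_k$.

(iv) $\|V_k(x)\|\le C(1+\|x\|)$ and
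$$\langle V_k(x),x-x^*\rangle\ge\mathcal F(x)-\mathcal F(x^*)+\tfrac\lambda2\|x-x^*\|^2-G\gamma_k-\tfrac L2\gamma_k^2.\tag{11}$$

*Proof.* Put $q(\phi)=\phi\,p(\phi)$ and
$$\hat m_{i,k}(x)=\theta(x)\gamma_k^{-d}\int q\Big(\frac{z-x}{\gamma_k}\Big)F_i(z)\,dz.$$
Then $m_{i,k}=\hat m_{i,k}+(1-\theta)\kappa\gamma_k\Lambda x$. The last term is common to all agents and has bounded first and second derivatives.

Only points with $\|z\|\le3R$ contribute to $\hat m_{i,k}$, and there $|F_i|\le M_i$. All derivatives fall on $\theta$ and $q$. Since $\gamma_k\le R$,
$$\|\hat m_{i,k}\|\le M_i,\qquad\|\partial\hat m_{i,k}\|\le c_pM_i/\gamma_k,\qquad\|\partial^2\hat m_{i,k}\|\le C/\gamma_k^2.$$
The derivative with respect to the radius $\gamma$ is at most $C/\gamma$, and $\log(\gamma_j/\gamma_k)\le(k-j)/j$. This proves (i).

We have $\sigma_{i,k}(x)=\theta(x)^2\,\mathbb E[\|\Phi\|^2\tilde f_i(x+\gamma_k\Phi)^2]-\|\hat m_{i,k}(x)\|^2$. The same argument with the kernel $\|\phi\|^2p(\phi)$ gives (ii).

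Since $T\mathbf 1=0$ and $\mathbf 1^TT=0$, terms common to all agents cancel in $\Xi_k$. We may thus replace $m$ by $\hat m$ there, and Cauchy–Schwarz gives (iii).

For (iv), write $p(\phi)=p_0(\|\phi\|)$ and put $p^+(\phi)=\kappa^{-1}\int_{\|\phi\|}^\infty tp_0(t)\,dt$. Then $\nabla p^+=-q/\kappa$, and integration by parts gives $\int p^+=1$. Let $U$ have density $p^+$ and set $\mathcal F_\gamma(x)=\mathbb E\mathcal F(x+\gamma U)$. Differentiating the convolution gives
$$V_k=\theta\,\nabla\mathcal F_{\gamma_k}+(1-\theta)\Lambda x.\tag{12}$$
The function $\mathcal F_\gamma$ is $\lambda$-strongly convex. By convexity, symmetry of $U$ and (2), we have $0\le\mathcal F_\gamma-\mathcal F\le G\gamma+\frac L2\gamma^2$. Hence $\nabla\mathcal F_{\gamma_k}$ satisfies (11).

Next put $e=x-x^*$. Strong convexity at $x^*-e$ and (2) at $x^*$ give
$$\mathcal F(x)-\mathcal F(x^*)+\tfrac\lambda2\|e\|^2\le2G\|e\|+L\|e\|^2.\tag{13}$$
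For $\|x\|\ge R$ we have $\|e\|\ge R/2$ and $2\langle x,e\rangle\ge\|e\|^2$. The right side of (13) is then at most $\frac\Lambda2\|e\|^2\le\langle\Lambda x,e\rangle$. So $\Lambda x$ satisfies (11) wherever $\theta<1$, and (12) gives (11).

Finally, (13) and convexity make $\mathcal F$ $C$-Lipschitz on $\|x\|\le3R$. With (12), this bounds $\|V_k\|$. ∎

## Appendix B. Consensus Error

### B.1 Representation and Moments

Let $\rho=(1+\rho_w)/2$. Since $k/j\le k-j+1$ for $1\le j\le k$, we have for fixed $a,b\ge0$
$$\sum_{j<k}\rho^{k-j}(k-j)^aj^{-b}\le Ck^{-b}.\tag{14}$$

For (4), induction gives $\mathbf y_l=\mathbf g_l+\sum_{j<l}W^{l-1-j}(W-I)\mathbf g_j$. Also $\boldsymbol\delta_{l+1}=B\boldsymbol\delta_l-\alpha_lB\mathbf y_l$ and $BW=B^2$. For (5), the same recursion holds with $\mathbf g_l$ in place of $\mathbf y_l$. Thus
$$\boldsymbol\delta_k=B^{k-1}\boldsymbol\delta_1-\sum_{j<k}P_{k,j}\mathbf g_j,\tag{15}$$
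where, with $s=k-j$,
$$P_{k,j}=\alpha_jB^s\ \text{ for (5)},\qquad P_{k,j}=\alpha_jB^s+\Big(\sum_{l=j+1}^{k-1}\alpha_l\Big)(B^s-B^{s-1})\ \text{ for (4)}.$$
In both cases,
$$P_{k,j}J=0,\qquad\|P_{k,j}\|_{\rm op}\le C\alpha_j\rho^{k-j},\qquad\Big\|\sum_{j<k}P_{k,j}-\alpha_kT\Big\|_{\rm op}\le C\frac{\alpha_k}k.\tag{16}$$
The first two properties are immediate. For the third, replace every step size in $P_{k,j}$ by $\alpha_k$. Since $\alpha_j-\alpha_k\le\alpha_js/j$, the total error is at most $C\alpha_k/k$ by (14). For (5), what remains is $\alpha_k\sum_{s<k}B^s$. For (4), it is the telescoping sum
$$\alpha_k\sum_{s=1}^{k-1}\big(sB^s-(s-1)B^{s-1}\big)=\alpha_k(k-1)B^{k-1}.$$
Each is within $C\alpha_k\rho^k$ of $\alpha_kT$.

**Lemma 8.** For $j\le k$,
$$\gamma_k\|\bar x_k\|_4\le C,\quad\|\boldsymbol\delta_k\|_4\le C\alpha_k,\quad\|\mathbf g_k\|_4\le C,\quad\|\bar x_k-\bar x_j\|_4\le C(k-j)\alpha_j.$$

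*Proof.* By (3), $\|\mathbf g_k-\kappa\gamma_k\Lambda\mathbf x_k\|_4\le C$. The recursions are linear, so all the bounds hold over any fixed number of iterations. Once $\Lambda\eta_k\le1$,
$$\gamma_{k+1}\|\bar x_{k+1}\|_4\le(1-\Lambda\eta_k)\gamma_k\|\bar x_k\|_4+C\eta_k.$$
This proves the first bound, and hence $\|\mathbf g_j\|_4\le C+C\gamma_j\|\boldsymbol\delta_j\|_4$.

Put $z_k=\|\boldsymbol\delta_k\|_4/\alpha_k$. By (14)–(16), $z_k\le C+C\alpha_k\gamma_k\max_{j<k}z_j$. Since $\alpha_k\gamma_k\to0$, we get $z_k\le C$. The last two bounds follow. ∎

### B.2 Proof of Lemma 1

Taylor's formula and Lemma 7(i) give
$$\mathbb E[\bar g_k\mid\mathcal H_k]=\kappa\gamma_kV_k(\bar x_k)+\frac1n\sum_i\partial m_{i,k}(\bar x_k)\delta_{i,k}+O\big(\|\boldsymbol\delta_k\|^2/\gamma_k^2\big).$$
By Lemma 8, the remainder has $L^2$ norm at most $C\alpha_k^2/\gamma_k^2$, which (7) allows.

Let $A(x)$ stack the vectors $\partial m_{i,k}(x)^T\psi(x)$, and let $\mathbf h_k(x)$ stack the $h_{i,k}(x)$. It remains to bound
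$$\mathbb E\big\langle A(\bar x_k),\ \boldsymbol\delta_k+\alpha_kT\mathbf h_k(\bar x_k)\big\rangle.\tag{17}$$
Lemma 7(i) gives
$$\|A(x)\|\le\frac C{\gamma_k}\|\psi(x)\|,\qquad\|A(x)-A(x')\|\le\frac C{\gamma_k^2}\big(\|\psi(x)\|+\ell\gamma_k\big)\|x-x'\|.\tag{18}$$

For $j<k$, it also gives
$$\big\|(I-J)\mathbb E[\mathbf g_j\mid\mathcal H_j]-\mathbf h_k(\bar x_k)\big\|\le C\frac{\|\boldsymbol\delta_j\|+\|\bar x_k-\bar x_j\|}{\gamma_j}+C\frac{k-j}j.$$
The right side has $L^2$ norm at most $C(k-j)\alpha_j/\gamma_j$, by Lemma 8 and $1/j\le C\alpha_j/\gamma_j$. Put $\boldsymbol\xi_j=\mathbf g_j-\mathbb E[\mathbf g_j\mid\mathcal H_j]$. Substituting into (15) and using (14) and (16), we obtain
$$\boldsymbol\delta_k+\alpha_kT\mathbf h_k(\bar x_k)=-\sum_{j<k}P_{k,j}\boldsymbol\xi_j+\mathbf r_k,\qquad\|\mathbf r_k\|_2\le C\frac{\alpha_k^2}{\gamma_k}.$$
By (18), the term $\mathbf r_k$ contributes at most $C\alpha_k^2\gamma_k^{-2}\|\psi(\bar x_k)\|_2$ to (17).

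The matrix $A(\bar x_j)$ is $\mathcal H_j$-measurable, so $\mathbb E\langle A(\bar x_j),P_{k,j}\boldsymbol\xi_j\rangle=0$. Subtracting this zero term and applying (18) and Hölder's inequality gives
$$\big|\mathbb E\langle A(\bar x_k),P_{k,j}\boldsymbol\xi_j\rangle\big|\le\frac C{\gamma_k^2}\big(\|\psi(\bar x_k)\|_2+\ell\gamma_k\big)\,\|\bar x_k-\bar x_j\|_4\,\|P_{k,j}\boldsymbol\xi_j\|_4.$$
The product of the last two factors is at most $C(k-j)\alpha_j^2\rho^{k-j}$. By (14), its sum over $j$ is at most $C\alpha_k^2$. ∎

## Appendix C. Convergence and Its Rate

### C.1 Proof of Theorem 3

By Lemma 7(i),
$$\|\mathbb E[\bar g_k\mid\mathcal H_k]\|\le\kappa\gamma_k\|V_k(\bar x_k)\|+C\|\boldsymbol\delta_k\|/\gamma_k.\tag{19}$$
The agents' estimates are conditionally independent. Lemmas 7 and 8 therefore give
$$\mathbb E\|\bar g_k\|^2\le\frac{M^2}n+C\gamma_k^2(1+D_k)+C\frac{\alpha_k^2}{\gamma_k^2}.$$

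Expand $D_{k+1}=\mathbb E\|\bar x_k-x^*-\alpha_k\bar g_k\|^2$. Apply Lemma 1 with $\psi(x)=x-x^*$, followed by Lemma 7(iii) and (iv). With $\beta_k=c_p\tau M^2\alpha_k/\gamma_k^2+C\alpha_k^2/\gamma_k^3$, this gives
$$\begin{aligned}D_{k+1}\le{}&(1-\lambda\eta_k)D_k-2\eta_k\Delta_k+\eta_k(2G\gamma_k+L\gamma_k^2)+2\eta_k\beta_k\sqrt{D_k}\\&+\alpha_k^2\Big(\frac{M^2}n+C\frac{\alpha_k}{\gamma_k}+C\gamma_k^2(1+D_k)\Big).\end{aligned}$$
Now use $2\beta_k\sqrt{D_k}\le\frac\lambda4D_k+\frac4\lambda\beta_k^2$. For large $k$ we also have $C(\alpha_k/\gamma_k+\gamma_k^2)\le M^2/n$ and $C\alpha_k^2\gamma_k^2\le\frac\lambda4\eta_k$. Hence
$$D_{k+1}\le\big(1-\tfrac\lambda2\eta_k\big)D_k-2\eta_k\Delta_k+\eta_k\varepsilon_k.\tag{20}$$
Since $\Delta_k\ge\frac\lambda2D_k$, it follows that $D_{k+1}\le(1-\frac32\lambda\eta_k)D_k+\eta_k\varepsilon_k$.

For large $k$, condition (8) gives $2/k\le\lambda\eta_k\le2/3$. Also, $\varepsilon_k$ is eventually a positive combination of finitely many powers $k^{-s}$, and the smallest exponent satisfies $s\le2\upsilon_2<1$. Therefore
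$$\varepsilon_{k+1}\ge(1-1/k)\varepsilon_k\ge\big(1-\tfrac\lambda2\eta_k\big)\varepsilon_k$$
for large $k$. Subtracting $\varepsilon_{k+1}/\lambda$ and taking positive parts gives
$$(D_{k+1}-\varepsilon_{k+1}/\lambda)_+\le(1-3/k)\,(D_k-\varepsilon_k/\lambda)_+.$$
Thus $(D_k-\varepsilon_k/\lambda)_+\le Ck^{-3}$, with Lemma 8 covering the initial iterations. ∎

### C.2 Proof of Theorem 2

If $\tau=0$ and $2\upsilon_1>3\upsilon_2$, Theorem 3 gives $D_k\le Ck^{-s}$ for some $s>0$. This is the first claim.

Now let $\upsilon_1=1-\upsilon_2$ and $\upsilon_2\le\frac13$. Take an integer $a>1/s$ and put $k_j=j^a$. Then $\sum_jD_{k_j}<\infty$, so $\bar x_{k_j}\to x^*$ almost surely.

The martingale $\sum_k\alpha_k\bar\xi_k$ is bounded in $L^2$ and so converges almost surely. Since $\alpha_k\le C\gamma_k^2$, (19) gives $\|\alpha_k\mathbb E[\bar g_k\mid\mathcal H_k]\|_2\le C/k$. The block sum
$$\sum_{k_j\le k<k_{j+1}}\alpha_k\|\mathbb E[\bar g_k\mid\mathcal H_k]\|$$
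therefore has $L^2$ norm at most $C/j$, and it tends to zero almost surely. Hence $\bar x_k\to x^*$ along the full sequence. Finally, $\sum_k\mathbb E\|\boldsymbol\delta_k\|^2<\infty$ gives $\boldsymbol\delta_k\to0$ almost surely. ∎

### C.3 Proof of Theorem 4

Under (10), the third term of (9) is $4M^2/(\lambda\kappa^2nk\gamma_k^2)$ for large $k$. It equals $L\gamma_k^2$ in case (a) and $G\gamma_k$ in case (b). Consequently,
$$\varepsilon_k\le\frac{4M}\kappa\sqrt{\frac L{\lambda nk}}+Ck^{-3/2}\ \text{ in (a)},\qquad\varepsilon_k\le3\Big(\frac{4G^2M^2}{\lambda\kappa^2nk}\Big)^{1/3}+Ck^{-2/3}\ \text{ in (b)}.\tag{21}$$
Theorem 3 and Lemma 8 complete the proof. ∎

## Appendix D. Regret Analysis

Under (8), $\eta_k^{-1}-\eta_{k-1}^{-1}\le\lambda/2$ for large $k$. Dividing (20) by $\eta_k$ gives
$$2\Delta_k\le\frac{D_k}{\eta_{k-1}}-\frac{D_{k+1}}{\eta_k}+\varepsilon_k.$$
The sum telescopes, and (13) and Lemma 8 bound the initial terms. This proves the first claim of Theorem 5. Summing (21) proves the bounds for 1P-DSGT.

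For 1P-DSG with $\upsilon_2=\frac27$, every term of (9) is $O(k^{-2/7})$. With $G=0$, $\upsilon_2=\frac14$ and large $k$,
$$\varepsilon_k\le C'\Big(\gamma_0^2+\frac1{n\gamma_0^2}+\frac{\tau^2}{\gamma_0^6}\Big)k^{-1/2}+Ck^{-3/2}.$$
When $\gamma_0^4=\tau+1/n$, each term in the parentheses is at most $\sqrt{\tau+1/n}$. ∎

## Appendix E. Lower Bounds

We work in the setting of Theorem 6. Every instance below has $\zeta=0$, $x^*=0$, $\mathcal F(0)=0$ and $\mathcal F(x)\ge x^2/2$. The initial points are arbitrary, and $K$ is large. Write $a_k=\mathbb E|\bar x_k|$.

### E.1 From Drift to Error

For $0<\epsilon\le\frac16$, let $N=\lfloor\epsilon K\rfloor$ and $\mathcal I=\{K-3N,\dots,K-1\}$. Let $\bar a$ be the mean of $a_k$ over $\mathcal I$. We take $\epsilon=\frac16$ except in E.4.

**Lemma 9.** Let $u,b>0$ and $|\Psi(x)|\le b|x|$. Suppose that
$$\mathbb E\Psi(\bar x_{k+1})-\mathbb E\Psi(\bar x_k)\ge\eta_k(u-ba_k)\qquad\text{for }k\in\mathcal I.$$
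Then
$$\bar a\ge\frac u{6b}\cdot\frac{N\eta_K}{1+N\eta_K},\qquad\mathcal R_K\ge\tfrac32N\bar a^2.$$

*Proof.* Choose $k_1$ in the first third of $\mathcal I$ and $k_2$ in the last third, with $a_{k_1},a_{k_2}\le3\bar a$. Sum the hypothesis over $k_1\le k<k_2$. Since $\eta_K\le\eta_k\le2\eta_K$, we get
$$6b\bar a\ge N\eta_Ku-6bN\eta_K\bar a.$$
This is the first claim. The second follows from $\Delta_k\ge a_k^2/2$ and Jensen's inequality. ∎

The factor $N\eta_K/(1+N\eta_K)$ is bounded below by some $c>0$. It is at least $\frac1{14}$ when $\epsilon=\frac16$ and $\kappa\alpha_0\gamma_0\ge\frac12$. For $\Psi(x)=x$, Lemma 1 gives
$$\mathbb E\bar x_{k+1}-\mathbb E\bar x_k\ge\eta_k\Big(-\mathbb EV_k(\bar x_k)+\frac{\alpha_k}{\kappa\gamma_k}\mathbb E\,\Xi_k(\bar x_k)-C\frac{\alpha_k^2}{\gamma_k^3}\Big).\tag{22}$$

### E.2 Smoothing Bias

Give every agent the function $f_i=\mathcal F$, so that $\Xi_k=0$.

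For $G=2$, take $\mathcal F(x)=x^2/2+\max\{x,-2x\}$. Then $\mathcal F_\gamma'(0)=-\frac12$, and $\mathcal F_\gamma'$ is $C/\gamma$-Lipschitz. By (12), $V_k(x)\le-\frac12+C|x|/\gamma_k$. If $\upsilon_2\le\frac27$, the last term of (22) tends to zero, so Lemma 9 applies with $u=\frac14$ and $b=C/\gamma_K$. Since $\mathcal F(x)\ge|x|$,
$$\mathcal R_K\ge3N\bar a\ge cK\gamma_K.\tag{23}$$

For $G=0$, take $\mathcal F(x)=x^2/2+\min\{x,0\}^2/2$. Here $\Lambda=4$, and (12) gives $V_k(x)\le-\frac12\gamma_k\mathbb E|U|+5|x|$. If $\upsilon_2\le\frac14$, the last term of (22) is $o(\gamma_k)$, so Lemma 9 applies with $u=\frac14\gamma_K\mathbb E|U|$ and $b=5$. When $\kappa\alpha_0\gamma_0\ge\frac12$, it gives
$$\mathcal R_K\ge c_pK\gamma_K^2.\tag{24}$$

### E.3 Inserting a Zero-Sum Pattern

A *pattern* for time $K$ is a family $f_i^\circ(x,S)$ with $\sum_i\mathbb E_Sf_i^\circ=0$, where $S$ is a uniform random sign. We require $|f_i^\circ|\le H_i$, where the $H_i$ do not depend on $K$ and $\frac1n\sum_iH_i^2\le9$.

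Let $1/\log K\le r\le1$. We say that an instance with $\mathcal F=x^2/2$ *contains the pattern with radius $r$* if
$$f_i(x,S)=x^2/2+f_i^\circ(x,S)\qquad\text{for }\gamma_K^2<|x|\le2r.$$
For a single $K$, such an instance with $r=1$ is obtained by setting $f_i=x^2/2$ elsewhere.

One instance can also contain infinitely many patterns. Choose $K_1<K_2<\cdots$ with $2/\log K_{j+1}\le\gamma_{K_j}^2$, and take $r=1/\log K_j$ for the pattern at time $K_j$. The annuli are then disjoint, and we set $f_i=x^2/2$ outside them. We call this the *glued instance*. In both cases Assumption 3 holds with $M_i=4.5+H_i$.

Put $\sigma_k=\frac1n\sum_i\sigma_{i,k}$. Define $\Xi_k^\circ$ and $\sigma_k^\circ$ in the same way as $\Xi_k$ and $\sigma_k$, with $\Phi f_i^\circ(x+\gamma_k\Phi,S)$ in place of (3). If an instance contains the pattern, then for $k\in\mathcal I$ and all $x$,
$$\gamma_K|\Xi_k(x)-\Xi_k^\circ(x)|+|\sigma_k(x)-\sigma_k^\circ(x)|\le C(\gamma_K+|x|/r).\tag{25}$$

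For $|x|>r$, this holds because the left side is bounded. For $|x|\le r$, we have $\theta=1$ and the query lies in $[-2r,2r]$. The common quadratic cancels in $\Xi_k$ and changes $\sigma_k$ by $O(|x|+\gamma_K)$. The omitted interval has length $2\gamma_K^2$, while the convolution kernels of Appendix A are $O(1/\gamma_K)$ with derivatives $O(1/\gamma_K^2)$. That interval therefore changes the first two moments by $O(\gamma_K)$ and the derivative of the mean by $O(1)$. This proves (25).

In the next two subsections, let $\omega=1/(2\gamma_K)$ and $\chi(z)=\mathbb E[\Phi\sin(z\Phi)]$. We have
$$\mathbb E[\Phi e^{\mathrm iz\Phi}]=\mathrm i\chi(z),\qquad 2\kappa z/\pi\le\chi(z)\le1\quad\text{for }0\le z\le\pi/2.\tag{26}$$
Since $\mathcal F=x^2/2$, we also have $|V_k(x)|\le\Lambda|x|$.

### E.4 A Ratchet

A periodic force of zero mean can produce net motion when the noise level oscillates with the same period (Büttiker, 1987). We create this effect through $\Xi_k$ and detect it with a perturbed test function, as in Kushner and Yin (2003).

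Since $W\ne J$, the matrix $T$ has an eigenvalue $t\ne0$, with an eigenvector $v\perp\mathbf 1$ normalized by $\|v\|^2=n$. Take
$$f_i^\circ(x,S)=v_i\cos\omega x+S\sqrt{2-\operatorname{sgn}(t)\sin2\omega x}.$$
The mean of $\Phi f_i^\circ(x+\gamma_k\Phi,S)$ is $-v_i\chi(\omega\gamma_k)\sin\omega x$. Hence
$$\Xi_k^\circ(x)=\tfrac12t\omega\,\chi(\omega\gamma_k)^2\sin2\omega x,\qquad\sigma_k^\circ(x)=\Sigma(\omega x,\omega\gamma_k),$$
where
$$\Sigma(\vartheta,z)=\operatorname{Var}\big(\Phi\cos(\vartheta+z\Phi)\big)+2\kappa-\operatorname{sgn}(t)\,\mathbb E[\Phi^2\cos2z\Phi]\sin2\vartheta\ \ge\ \kappa.$$

*The test function.* Let $Q(\vartheta)=nt\chi(\frac12)^2\sin2\vartheta/\Sigma(\vartheta,\frac12)$. The variance term in $\Sigma$ is even in $\vartheta$, so
$$Q(\vartheta)+Q(-\vartheta)=\frac{2n|t|\,\chi(\frac12)^2\,\mathbb E[\Phi^2\cos\Phi]\,\sin^22\vartheta}{\Sigma(\vartheta,\frac12)\,\Sigma(-\vartheta,\frac12)}.$$
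The mean $\bar Q$ of $Q$ over a period is therefore positive. The function $\varphi(\vartheta)=\exp\int_0^\vartheta(\bar Q-Q)$ is smooth, positive and periodic. Define
$$\mathcal L(\vartheta,z)=\tfrac12t\chi(z)^2\sin(2\vartheta)\,\varphi(\vartheta)+\tfrac1{2n}\Sigma(\vartheta,z)\,\varphi'(\vartheta).$$
At $z=\frac12$ this equals $\Sigma\bar Q\varphi/(2n)>0$. By continuity and periodicity, there are $\epsilon,c_1>0$, independent of $K$, such that $\mathcal L(\vartheta,\omega\gamma_k)\ge c_1$ for all $\vartheta$ and all $k\in\mathcal I$.

*Its drift.* Let $\Psi(x)=\int_0^x\varphi(\omega y)\,dy$, so that $|\Psi(x)|\le C|x|$. Taylor's formula and Lemma 8 give
$$\mathbb E\Psi(\bar x_{k+1})-\mathbb E\Psi(\bar x_k)=-\alpha_k\mathbb E[\varphi(\omega\bar x_k)\bar g_k]+\tfrac12\alpha_k^2\omega\,\mathbb E[\varphi'(\omega\bar x_k)\bar g_k^2]+O(\alpha_k^3\omega^2).$$
By Lemma 1 with $\psi=\varphi(\omega\,\cdot)$, the first term is at least
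$$\alpha_k^2\,\mathbb E[\varphi(\omega\bar x_k)\Xi_k(\bar x_k)]-C\eta_ka_k-C\alpha_k^3\omega^2.$$
For the second term, conditional independence, Lemma 7(ii), Lemma 8 and (19) give
$$\mathbb E\Big|\mathbb E[\bar g_k^2\mid\mathcal H_k]-\frac{\sigma_k(\bar x_k)}n\Big|\le C\frac{\alpha_k}{\gamma_k}+C\gamma_k^2\,\mathbb E\bar x_k^2\le Ca_k+o(1).$$
The last step uses $\gamma^2x^2\le|x|+\gamma^6x^4$ and $\gamma_k\|\bar x_k\|_4\le C$.

Combining these bounds with (25) and $\alpha_k\omega\to0$, we find, for $k\in\mathcal I$,
$$\mathbb E\Psi(\bar x_{k+1})-\mathbb E\Psi(\bar x_k)\ge\alpha_k^2\omega\Big(\frac{c_1}2-\frac{Ca_k}r\Big)-C\eta_ka_k.$$
On $\mathcal I$, the ratio $\alpha_k^2\omega/\eta_k$ is comparable to $\alpha_K/\gamma_K^2$. Lemma 9 applies with $u=c\alpha_K/\gamma_K^2$ and $b=C(1+u/r)$. Every instance containing this pattern with radius $r$ therefore satisfies
$$\mathcal R_K\ge cK\min\{\alpha_K^2/\gamma_K^4,\ r^2\}.\tag{27}$$

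### E.5 A Beat between Two Frequencies

The constant in (27) depends on the network in an unspecified way, so part (b) needs a second pattern. Assume the hypotheses of (b), with $(\upsilon_1,\upsilon_2)=(\frac34,\frac14)$. Put
$$t_j=\frac{\mu_j}{1-\mu_j},\qquad\varsigma_k=\frac{t_3\alpha_k}{\kappa\gamma_k},\qquad\nu=\varsigma_K^{-1/2}.$$
For large $K$, the ratio $\varsigma_K/\gamma_K^2$ does not depend on $K$. Suppose it is at least $4$, so that $\nu\le\omega$.

Take orthogonal eigenvectors $v,\tilde v$ of $W$ for $\mu_2,\mu_3$, with $\|v\|^2=nt_3/t_2\le n$ and $\|\tilde v\|^2=n$. Then $v^TTv=\tilde v^TT\tilde v=nt_3$ and $v^TT\tilde v=0$. Let
$$f_i^\circ=v_i\operatorname{Re}Y+\tilde v_i\operatorname{Im}Y,\qquad Y(x)=e^{\mathrm i\omega x}-\mathrm ie^{\mathrm i(\omega+\nu)x}.$$
Write $\chi_1=\chi(\omega\gamma_k)$ and $\chi_2=\chi((\omega+\nu)\gamma_k)$. For $k\in\mathcal I$, both arguments lie in $[\frac12,2^{1/4}]$, so (26) gives $\chi_1,\chi_2\in[\kappa/\pi,1]$.

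The function $Z(x)=\mathbb E[\Phi Y(x+\gamma_k\Phi)]$ satisfies $|Z|^2=\chi_1^2+\chi_2^2+2\chi_1\chi_2\sin\nu x$. Hence
$$\Xi_k^\circ(x)=\tfrac12t_3(|Z|^2)'=t_3\nu\chi_1\chi_2\cos\nu x\ge t_3\nu\big(\kappa^2/\pi^2-\nu|x|\big).$$
We have $\nu\to\infty$ and $(\log K)/\gamma_K=o(\nu^2)$. By (25), every instance containing this pattern thus has $\Xi_k(x)\ge t_3\nu(\kappa^2/20-2\nu|x|)$.

On $\mathcal I$ we have $\varsigma_K\le\varsigma_k\le2\varsigma_K$ and $\alpha_k^2/\gamma_k^3=o(\sqrt{\varsigma_K})$. With $\Lambda=4$, (22) becomes
$$\mathbb E\bar x_{k+1}-\mathbb E\bar x_k\ge\eta_k\big(\kappa^2\sqrt{\varsigma_K}/40-8a_k\big).$$
Lemma 9 now gives
$$\mathcal R_K\ge c_pK\varsigma_K.\tag{28}$$

### E.6 Proof of Theorem 6

(a) If $\upsilon_2\le\frac27$, use (23). Otherwise $2\upsilon_1-4\upsilon_2\le2-6\upsilon_2<\frac27$, and (27) for the glued instance gives $\mathcal R_{K_j}\ge cK_j^{5/7}$.

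(b) If $\upsilon_2<\frac14$, then (24) makes the limit superior infinite. If $\upsilon_2\ge\frac14$ and $(\upsilon_1,\upsilon_2)\ne(\frac34,\frac14)$, then $2\upsilon_1-4\upsilon_2<\frac12$, and (27) for the glued instance does the same.

For the exponents $(\frac34,\frac14)$, use (28) for the glued instance when $\varsigma_K\ge4\gamma_K^2$, and use (24) otherwise. In either case, for infinitely many $K$,
$$\mathcal R_K\ge c_pK\gamma_K\sqrt{\varsigma_K}=\frac{c_p}\kappa K\sqrt{t_3\eta_K}\ge\frac{c_p}\kappa\sqrt{\frac{t_3K}2}.$$

(c) Here $\alpha_K/\gamma_K^2\ge c$. Apply (27) with $r=1$ for the first claim, and to the glued instance for the second. ∎
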